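\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.2cm]{geometry}

\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{oss}{Remark}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\con}[1]{\stackrel{#1}{\smallfrown}}
\newcommand{\law}{\stackrel{\text{law}}{\longrightarrow}}

\title{\textbf{The kurtosis threshold for free Poisson universality\\ of homogeneous sums of even degree}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider homogeneous sums of even degree $d$, with mirror symmetric kernels, in free copies of a bounded, centered random variable $Y$ of unit variance. If $\varphi(Y^4)>1+1/d$, convergence to the centered free Poisson law of rate $\lambda$ passes from $Y$ to semicircular inputs. Our main result is that this bound is optimal. For every $m\in(1,1+1/d)$ and every sufficiently large $\lambda$ with $2\lambda\in\mathbb N$, we construct an explicit absolutely continuous law with fourth moment $m$ for which the implication fails.

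In degree two, no symmetric law with fourth moment $1$ or $3/2$ is a counterexample. In particular the Rademacher law, which is not universal for semicircular limits of quadratic sums, is universal for their free Poisson limits.
\end{abstract}

\textbf{Keywords}: Free Poisson law; Free probability; Homogeneous sums; Quadratic forms; Universality.

\textbf{AMS subject classifications}: 46L54; 60F05; 62E10

\tableofcontents

\section{Introduction}

A law is universal for a limit theorem if checking the theorem for that law is enough to obtain it for other inputs. In this paper we look for the boundary of this phenomenon, by constructing laws that produce a free Poisson limit which semicircular inputs do not share.

Let $Y$ be a bounded random variable in a $W^*$-probability space $(\mathcal A,\varphi)$. Assume that $Y$ is \emph{standardized}, that is, centered and of unit variance, and let $Y_1,Y_2,\dots$ be free copies of it. For a real kernel $f$ vanishing on diagonals, set
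$$Q(f;Y)=\sum_{i_1,\dots,i_d}f(i_1,\dots,i_d)\,Y_{i_1}\cdots Y_{i_d}.$$
Write $S$ for a standard semicircular element, $U_h$ for the $h$-th Chebyshev polynomial of the second kind, and $Z(\lambda)$ for a centered free Poisson element of rate $\lambda$. Part A of the next statement is the one-dimensional case of \cite[Theorem 3.6]{Sim}. Part B is due to Nourdin, Peccati, Poly and Simone (\cite[Remark 4.4]{NPPS}, \cite[Remark 2.5]{NPPS2}).

\begin{teo}\label{known}
Let $d$ be even and let the kernels $f_N$ be fully symmetric. The convergence $Q(f_N;Y)\law Z(\lambda)$ implies $Q(f_N;X)\law Z(\lambda)$ for every standardized $X$ in the following cases:
\begin{itemize}
\item[A] $Y=U_h(S)$ for some $h\ge1$, and $\lambda=1$;
\item[B] $\varphi(Y^4)\ge2$, and $\lambda$ is arbitrary.
\end{itemize}
\end{teo}

For semicircular limits, Deya and Nourdin \cite{DN} showed that universality fails in degree two for the Rademacher law $\frac12(\delta_1+\delta_{-1})$. Thresholds for the fourth moment are discussed in \cite[Section 5]{NPPS} and \cite[Chapter 5]{Thesis}, and the quadratic case in \cite[Section 4.2.3]{Thesis}. For free Poisson limits we know of no earlier example of a non-universal law. This suggests three questions.
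\begin{enumerate}
\item Does Theorem \ref{known} need any assumption on $Y$?
\item If it does, how far can the constant $2$ in Part B be lowered?
\item Is the Rademacher law a counterexample here too?
\end{enumerate}
Our answers are the following.
\begin{itemize}
\item[-] An assumption is needed. For instance, there is a standardized $Y$ with $\varphi(Y^4)=25/18$ such that
\begin{equation}\label{hundred}
\tfrac92(Y_1Y_2+Y_2Y_1)+\tfrac32\big(S_0(Y_1+Y_2)+(Y_1+Y_2)S_0\big)+S_0^2+\tfrac12\sum_{j=1}^{198}S_j^2-100\ \stackrel{\text{law}}{=}\ Z(100),
\end{equation}
all the variables being free and the $S_j$ standard semicircular. The left-hand side is a limit of quadratic homogeneous sums in copies of $Y$.
\item[-] For mirror symmetric kernels of even degree $d$, the threshold for passing from $Y$ to $S$ at all rates is $1+1/d$. Every $m\in(1,1+1/d)$ is the fourth moment of a counterexample, at each large rate $\lambda\in\frac12\mathbb N$ (Theorem \ref{main}). For $d=2$ the kernels are fully symmetric and the threshold is $3/2$. This is the only degree in which Theorem \ref{known} is not vacuous (Proposition \ref{vacuous}).
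\item[-] In degree two, the Rademacher law is universal at every rate, and so is every symmetric law with fourth moment $3/2$. At rate one, every standardized law is universal (Theorem \ref{ends}).
\end{itemize}

The sufficiency of $\varphi(Y^4)>1+1/d$ is an elementary refinement of the computation in \cite{NPPS}. The main contribution is the construction of the counterexamples. It is not enough to match finitely many moments: all the cumulants must agree with those of $Z(\lambda)$, with one law shared by all the inputs.

The closest earlier examples use the perturbation method of Bercovici and Voiculescu \cite{BV}. Benaych-Georges \cite{BG} showed that a free Poisson law can have free summands that are not free Poisson. Ejsmont and Lehner \cite{EL} found non-semicircular laws whose sample variance is free Poisson. Their quadratic form is free Poisson for semicircular inputs as well, so it does not contradict universality. Our laws are not obtained by perturbation, and are given by explicit algebraic $\mathcal S$-transforms.

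The longer proofs are postponed to Section 4. Two results from the literature are recalled in the Appendix.

\section{Preliminaries}
\subsection{Elements of free probability}

The following facts can be found in \cite{NS}.
\begin{itemize}
\item[(i)] Random variables are bounded self-adjoint elements of a tracial $W^*$-probability space, and convergence in law means convergence of all moments. A random variable is \emph{even} if its law is symmetric.
\item[(ii)] The free cumulants of $a$ are denoted by $\kappa_r(a)$. The series $C_a(g)=\sum_{r\ge1}\kappa_r(a)g^r$ and $\psi_a(z)=\sum_{r\ge1}\varphi(a^r)z^r$ satisfy $\psi_a(z)=C_a\big(z(1+\psi_a(z))\big)$.
\item[(iii)] One has $\kappa_r(S^2)=1$ for $r\ge1$, and $\kappa_r(Z(\lambda))=\lambda$ for $r\ge2$. In particular $\varphi\big((Z(\lambda)^2-Z(\lambda))^2\big)=2\lambda^2$.
\item[(iv)] The $\mathcal S$-transform of a nonzero positive element $a$, or of its law, is
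$$\mathcal S_a(\rho)=\frac{C_a^{\langle-1\rangle}(\rho)}{\rho}=\frac{1+\rho}{\rho}\,\psi_a^{\langle-1\rangle}(\rho),$$
where $\langle-1\rangle$ denotes the compositional inverse. It is multiplicative under the free multiplicative convolution $\boxtimes$, and $\varphi(a^2)/\varphi(a)^2=1-\mathcal S_a'(0)/\mathcal S_a(0)$.
\end{itemize}

\subsection{Notation and other preliminaries}

A kernel $f:[n]^d\to\mathbb R$ is \emph{admissible} if it vanishes whenever two arguments coincide and is mirror symmetric: $f(i_1,\dots,i_d)=f(i_d,\dots,i_1)$. The integer $n$ may vary along a sequence of kernels. The symbol $\|\cdot\|$ denotes the $\ell^2$ norm, which for matrices is the Hilbert--Schmidt norm. Thus $\varphi(Q(f;Y)^2)=\|f\|^2$.

\begin{defi}
A standardized $Y$ is \textbf{$(d,\lambda)$-universal} if, for all sequences of admissible kernels of degree $d$, $Q(f_N;Y)\law Z(\lambda)$ implies $Q(f_N;S)\law Z(\lambda)$.
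\end{defi}

This follows the convention of \cite[Definition 2.3]{NPPS}. Writing $\overline{\mathbf p}$ for the reversal of a multi-index $\mathbf p$, the contractions of $f$ are
\begin{align*}
f\con{r}f(\mathbf a,\mathbf b)&=\sum_{\mathbf p\in[n]^r}f(\mathbf a,\mathbf p)f(\overline{\mathbf p},\mathbf b),&
f\star_r^{r-1}f(\mathbf a,i,\mathbf b)&=\sum_{\mathbf p\in[n]^{r-1}}f(\mathbf a,i,\mathbf p)f(\overline{\mathbf p},i,\mathbf b).
\end{align*}
From now on $d=2k$. We set
$$\beta_r=\|f\star_r^{r-1}f\|^2,\qquad \gamma_k=\|f\con{k}f-f\|^2,\qquad \gamma_r=\|f\con{r}f\|^2\quad(r\ne k).$$

\begin{oss}\label{quad}
For $d=2$ an admissible kernel is a symmetric matrix $A$ with zero diagonal. With $a_i=(A^2)_{ii}$, one has $\gamma_1=\|A^2-A\|^2\ge\sum_ia_i^2=\beta_1=\beta_2$ (compare \cite[Lemma 4.1]{Sim}). By Theorems \ref{NP} and \ref{DNthm}, convergence to $Z(\lambda)$ for a $(2,\lambda)$-universal $Y$ therefore implies the same convergence for every standardized input.
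\end{oss}

\section{Main results}
\subsection{An exact free Poisson identity}

Fix real parameters $\lambda>2$ and $0<\alpha\le1$, and put
$$\ell=\lambda-1,\qquad K=\ell\alpha^2,\qquad c=\sqrt{1-\alpha^2},\qquad \tau=\sqrt{K+c^2}=\sqrt{1+(\lambda-2)\alpha^2}>1.$$
We use four quadratic polynomials in $t$,
$$E=t^2-c^2,\qquad P=\tau^2-t^2=K-E,\qquad D=P+K(t-1),\qquad H=\ell(t-1)^2-P,$$
and two rational functions,
\begin{equation}\label{rhoT}
\rho=\frac{tP}{(t-1)E}=\frac{D}{(t-1)E}-1,\qquad
T=\frac{H}{(t-1)E}=\frac{\ell}{t-c}+\frac{\ell}{t+c}-\frac{\ell-1}{t-1}.
\end{equation}
Note that $\rho$ has a simple zero at $\tau$, and that $T(\tau)>0$.

\begin{teo}\label{identity}
Let $X_1,X_2,S_+,S_-$ be free, with $S_\pm$ standard semicircular. Suppose that $X_1,X_2$ are even and that $\mathcal S_{X_i^2}(\rho(t))=1/T(t)$ for $t$ near $\tau$. Set $x_\pm=(X_1\pm X_2)/\sqrt2$ and
$$W=\alpha(X_1X_2+X_2X_1)+\sum_\pm\Big(\sqrt{1\pm\alpha}\,(S_\pm x_\pm+x_\pm S_\pm)+2S_\pm^2\Big).$$
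Then $\kappa_r(W)=\lambda2^r-(2\lambda-4)$ for every $r\ge1$. Consequently, if $2\lambda\in\mathbb N$ and $S_1,S_2,\dots$ are further free standard semicircular elements,
\begin{equation}\label{exact}
\frac12\Big(W+\sum_{j=1}^{2\lambda-4}S_j^2\Big)-\lambda\ \stackrel{\text{law}}{=}\ Z(\lambda).
\end{equation}
\end{teo}

We must also show that such $X_i$ exist. To reach degree $2k$, we need in addition a $k$-th root of the law of $X_i^2$ for $\boxtimes$. Since $H(1)<0<H(\tau)$, the polynomial $H$ has exactly one zero $h$ in $(1,\tau)$. On $(h,\tau)$ both $\rho$ and $T$ are positive, and we define
$$L=\log\Big(1+\frac1\rho\Big)+\frac1k\log T=\log\frac{D}{tP}+\frac1k\log T.$$

\begin{teo}\label{existence}
Suppose that $L'(t_*)<0$ for some $t_*\in(h,\tau)$. Then there is a probability measure $\nu$, with bounded density and compact support in $(0,\infty)$, such that $\mathcal S_\nu(\rho(t))=T(t)^{-1/k}$ for $t$ near $\tau$. Its first two moments satisfy
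\begin{equation}\label{kurt}
\frac{m_2(\nu)}{m_1(\nu)^2}=1+\frac{1}{2k\tau^2}\Big((\tau-1)^2-\frac{(\tau+1)(3\tau-1)}{\lambda-2}\Big).
\end{equation}
\end{teo}

\begin{ex}
Take $k=1$, $\alpha=1$ and $\lambda=101$. Then $\tau=10$, $h=200/101$, and
$$e^{L(t)}=\frac{(100-t)(101t-200)}{t(t-1)(100-t^2)},\qquad L'(4)=-\frac1{96}+\frac{101}{204}-\frac14-\frac13+\frac2{21}<0.$$
Here $m_1(\nu)=T(10)=9$ and the ratio \eqref{kurt} equals $25/18$. The variable $S_-$ enters \eqref{exact} only through the free summand $S_-^2$, whose removal lowers the rate by one. Writing $X_i=3Y_i$ gives \eqref{hundred}.
\end{ex}

\subsection{The threshold}

\begin{teo}\label{main}
Let $d\ge2$ be even.
\begin{itemize}
\item[A] Every standardized $Y$ with $\varphi(Y^4)>1+1/d$ is $(d,\lambda)$-universal for every $\lambda>0$.
\item[B] Let $1<m<1+1/d$. There is $\lambda_0=\lambda_0(d,m)$ with the following property. For each $\lambda\ge\lambda_0$ with $2\lambda\in\mathbb N$, there exist an even standardized $Y$, with bounded density and $\varphi(Y^4)=m$, and admissible kernels $f_N$ of degree $d$, such that
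$$Q(f_N;Y)\law Z(\lambda),$$
whereas $Q(f_N;X)$ does not converge to $Z(\lambda)$ for any standardized $X$ with $\varphi(X^4)\ne m$. In particular $Y$ is not $(d,\lambda)$-universal.
\end{itemize}
\end{teo}

\begin{proof}
By Lemma \ref{fourth} below, $Q(f_N;Y)\law Z(\lambda)$ implies $\|f_N\|^2\to\lambda$ and
\begin{equation}\label{necessary}
\sum_{r=1}^{d-1}\gamma_r+\big(\varphi(Y^4)-2\big)\sum_{r=1}^d\beta_r\longrightarrow0.
\end{equation}
The same lemma gives $\sum\beta_r\le\frac d{d-1}\sum\gamma_r$. If $\varphi(Y^4)-2>-\frac{d-1}d$, all the $\gamma_r$ therefore tend to zero, and Theorem \ref{NP} yields Part A. We prove Part B in three steps.

\emph{The law.} Define $\tau_0>1$ by $(1-1/\tau_0)^2=d(m-1)$. As $\lambda\to\infty$, the right-hand side of \eqref{kurt} tends locally uniformly to the strictly increasing function $1+(1-1/\tau)^2/d$ of $\tau>1$. For large $\lambda$ it thus equals $m$ at some $\tau=\tau(\lambda)\to\tau_0$. Choose $\alpha^2=(\tau^2-1)/(\lambda-2)$.

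Then $\alpha\to0$, $c\to1$, $K\to K_0=\tau_0^2-1$ and $H/\ell\to(t-1)^2$, so that $h\to1$. For fixed $t\in(1,\tau_0)$,
$$L'(t)\longrightarrow\frac{K_0-2t}{1+K_0t-t^2}-\frac1t+\frac{2t}{\tau_0^2-t^2}-\frac1{k(t+1)}.$$
The limit function equals $-1/(2k)$ at $t=1$, so it is negative at some $t_*\in(1,\tau_0)$. Hence Theorem \ref{existence} applies for all large $\lambda$. Fix such a $\lambda\in\frac12\mathbb N$, and let $Y$ be the even variable for which $m_1(\nu)Y^2$ has law $\nu$. It is standardized, has a bounded density, and satisfies $\varphi(Y^4)=m$.

\emph{Quadratic sums.} Let $X_1,X_2,\dots$ be free even variables whose squares have law $\nu^{\boxtimes k}$. They satisfy the hypothesis of Theorem \ref{identity} and have variance $\sigma^2=m_1(\nu)^k$. Assign to each semicircular variable in \eqref{exact} its own set $I\subset\{3,4,\dots\}$ of $N$ indices, these sets being disjoint, and replace the variable by $\sigma^{-1}N^{-1/2}\sum_{i\in I}X_i$. This gives an expression $\sum_{i,j}a^{(N)}_{ij}X_iX_j-\lambda$, which converges to $Z(\lambda)$ by the free central limit theorem.

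There is no term in $X_1^2$ or $X_2^2$. The diagonal part is a fixed linear combination of the averages $\sigma^{-2}N^{-1}\sum_{i\in I}X_i^2$, with coefficients summing to $2+\frac12(2\lambda-4)=\lambda$. It is bounded in operator norm and tends to $\lambda$ in $L^2$, hence in every $L^p$ with $p<\infty$. By H\"older's inequality,
$$\sum_{i\ne j}a_{ij}^{(N)}X_iX_j\law Z(\lambda),\qquad\text{where } a_{12}^{(N)}=\alpha/2.$$

\emph{Degree $d$.} Put $y_i=\sigma Y_{(i-1)k+1}\cdots Y_{ik}$. By traciality, $y_iy_i^*$ has law $\nu^{\boxtimes k}$. The sum $\sum_{i\ne j}a^{(N)}_{ij}y_iy_j^*$ is of the form $Q(f_N;Y)$ with $f_N$ admissible of degree $d$, and it converges to $Z(\lambda)$ by Lemma \ref{lift}.

One coefficient of $f_N$ equals $\sigma^2\alpha/2$, so $\beta_1\ge(\sigma^2\alpha/2)^4$ for all $N$. Hence \eqref{necessary} cannot hold for two different values of the fourth moment.
\end{proof}

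\begin{oss}
Quadratic sums in semicircular elements can converge to $Z(\lambda)$ only for integer $\lambda$, as follows from \cite[Theorem 4.1]{NPo}. For $d=2$, the non-integer rates in Part B are thus out of reach of semicircular inputs, whatever kernels are used.
\end{oss}

\subsection{Fully symmetric kernels}

For $d\ge4$ the kernels above are only mirror symmetric. This cannot be avoided.

\begin{prop}\label{vacuous}
Let $d\ge4$ be even, and let $Y$ be standardized with $\varphi(Y^4)>1$. No sequence of fully symmetric admissible kernels of degree $d$ satisfies $Q(f_N;Y)\law Z(\lambda)$ with $\lambda>0$.
\end{prop}

\begin{proof}
Suppose otherwise, and drop the index $N$. Let $r\le k$, and consider $f\con{d-r}f$, with $f$ subtracted if $r=k$. This function of $(i_1,\dots,i_r,j_1,\dots,j_r)$ is symmetric in the $j$'s and vanishes unless they are distinct. By Lemma \ref{fourth}, its squared norm is $\gamma_r$, and each of the $r$ sets $\{i_r=j_p\}$ contributes $\beta_{d+1-r}=\beta_r$ to it. Thus $\beta_r\le\gamma_r/r$. Since $k\ge2$,
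$$\sum_{r=1}^d\beta_r=2\sum_{r\le k}\beta_r\le2\sum_{r<k}\gamma_r+\gamma_k=\sum_{r=1}^{d-1}\gamma_r.$$
By \eqref{necessary}, all the $\gamma_r$ tend to zero.

Let $\chi=f\con{k}f$, and obtain $\tilde\chi$ by exchanging its two middle arguments. As $f$ is symmetric and $\gamma_k\to0$, we have $\langle\chi,\tilde\chi\rangle\to\lambda$. On the other hand, summing first over the two exchanged arguments gives
$$\langle\chi,\tilde\chi\rangle=\sum_{\mathbf a,\mathbf b\in[n]^{k-1}}\ \sum_{\mathbf p,\mathbf q\in[n]^k}(f\con1f)(\mathbf a,\mathbf p,\mathbf q,\mathbf b)\,(f\con1f)(\mathbf a,\mathbf q,\mathbf p,\mathbf b)\le\gamma_1\to0,$$
a contradiction.
\end{proof}

In degree two, the ends of the interval in Theorem \ref{main} can also be decided for even variables.

\begin{teo}\label{ends}
A standardized $Y$ is $(2,\lambda)$-universal in each of the following cases:
\begin{itemize}
\item[(i)] $\lambda=1$;
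\item[(ii)] $Y$ is even and $\varphi(Y^4)=3/2$;
\item[(iii)] $Y$ has the Rademacher law, that is, $\varphi(Y^4)=1$.
\end{itemize}
Hence the fourth moments of the even standardized variables that fail to be $(2,\lambda)$-universal for some $\lambda$ form exactly the open interval $(1,3/2)$.
\end{teo}

\paragraph{Concluding remarks}
Case (i) shows that some restriction on $\lambda$ is needed in Theorem \ref{main}. We have not determined the smallest rate at which a counterexample exists. We also leave open the critical value $\varphi(Y^4)=1+1/d$ when $d\ge4$, or when $Y$ is not even.

\section{Proofs}
\subsection{Auxiliary statements}

The identity in the first lemma is a version of \cite[Proposition 3.2 and Remark 4.4]{NPPS} for mirror symmetric kernels.

\begin{lemma}\label{fourth}
Let $f$ be admissible of degree $d=2k$, let $Y$ be standardized, and put $Q=Q(f;Y)$. Then $\varphi(Q^3)=\langle f\con{k}f,f\rangle$ and
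$$\varphi\big((Q^2-Q)^2\big)=2\|f\|^4+\sum_{r=1}^{d-1}\gamma_r+\big(\varphi(Y^4)-2\big)\sum_{r=1}^d\beta_r.$$
Moreover $\gamma_r=\gamma_{d-r}$, $\beta_r=\beta_{d+1-r}$, and $\sum_{r=1}^d\beta_r\le\frac d{d-1}\sum_{r=1}^{d-1}\gamma_r$.
\end{lemma}

\begin{proof}
Write $Y_{\mathbf a}$ for the product indexed by $\mathbf a$. Expand $Q^2$, and write $Y_i^2=(Y_i^2-1)+1$ each time the two middle indices coincide. This gives
$$Q^2=\|f\|^2+\sum_{r=0}^{d-1}\ \sum_{a_{d-r}\ne b_1}f\con{r}f(\mathbf a,\mathbf b)\,Y_{\mathbf a}Y_{\mathbf b}+\sum_{r=1}^d\sum_{\mathbf a,i,\mathbf b}f\star_r^{r-1}f(\mathbf a,i,\mathbf b)\,Y_{\mathbf a}(Y_i^2-1)Y_{\mathbf b}.$$
The words that occur are alternating products of centered free elements, with pairwise different index sequences. They are therefore orthogonal in $L^2$. Their squared norms are $1$ in the first sum and $\varphi(Y^4)-1$ in the second. The formula for $\varphi(Q^3)$ follows.

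The restriction of $f\con{r}f$ to $\{a_{d-r}=b_1\}$ is $f\star_{r+1}^rf$, and $f$ vanishes on this set when $r=k$. Hence $\beta_{r+1}\le\gamma_r$ and
$$\varphi\big((Q^2-Q)^2\big)=\|f\|^4+\sum_{r=0}^{d-1}(\gamma_r-\beta_{r+1})+\big(\varphi(Y^4)-1\big)\sum_{r=1}^d\beta_r.$$
Since $\gamma_0=\|f\|^4$, this is the stated identity.

The two symmetries follow from mirror symmetry and $\|MM^{\top}\|=\|M^{\top}M\|$, applied to the matrices $(f(\mathbf a,\mathbf p))_{\mathbf a,\mathbf p}$ and $(f(\mathbf a,i,\mathbf p))_{\mathbf a,\mathbf p}$. They give $\beta_r\le\gamma_r$ as well. Thus $\gamma_r\ge\frac{d-r}d\beta_r+\frac rd\beta_{r+1}$ for $1\le r\le d-1$, and summing over $r$ proves the last claim.
\end{proof}

\begin{lemma}\label{lift}
Let $y_1,\dots,y_n$ be $*$-free, each $y_i$ having the same $*$-distribution as $-y_i$. Let $X_1,\dots,X_n$ be free and even, with $X_i^2$ distributed as $y_iy_i^*$. Then $\sum a_{ij}y_iy_j^*$ and $\sum a_{ij}X_iX_j$ have the same moments.
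\end{lemma}

\begin{proof}
Expand $\varphi(y_{i_1}y_{j_1}^*\cdots y_{i_r}y_{j_r}^*)$ in free cumulants. A non-crossing partition contributes only if each block has even size and carries a single index. Consecutive elements of a block then have opposite parity. By traciality, a block of size $2p$ with index $i$ contributes $\kappa_{2p}(y_i,y_i^*,\dots,y_i,y_i^*)$. Applying this to the moments of $y_iy_i^*$ shows, by induction on $p$, that this cumulant equals $\kappa_{2p}(X_i)$. The two expansions therefore agree term by term.
\end{proof}

The cumulants of a quadratic form in free even variables are computed in \cite[Proposition 4.5]{EL}. We need a generating function version, which we derive by the usual linearization argument (see, for instance, \cite{BMS}).

\begin{lemma}\label{system}
Let $X_1,\dots,X_n$ be free, even and nonzero, and put $w_i(\rho)=1/\big((1+\rho)\mathcal S_{X_i^2}(\rho)\big)$. Let $A=(a_{ij})$ be real symmetric and $Q=\sum a_{ij}X_iX_j$. The system
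\begin{equation}\label{sys}
1+\rho_i=\big[(I-A\Sigma)^{-1}\big]_{ii},\qquad\Sigma=g\diag\big(w_1(\rho_1),\dots,w_n(\rho_n)\big),
\end{equation}
has a unique solution in formal power series $\rho_i(g)$ without constant term, and $C_Q(g)=\sum_i\rho_i(g)$. If $X_i$ is standardized, then $w_i(\rho)=1+\kappa_4(X_i)\rho+O(\rho^2)$. If it is standard semicircular, then $w_i=1$.
\end{lemma}

\begin{proof}
The system determines the coefficients of the $\rho_i$ recursively, which gives uniqueness. Put $r_i(x)=\sum_{p\ge1}\kappa_{2p}(X_i)x^p$ and $\tilde w_i(\rho)=\rho/r_i^{\langle-1\rangle}(\rho)$. We first prove the claim with $\tilde w_i$ in place of $w_i$.

Using matrix units indexed by $0,\dots,n$, let $J_i=e_{0i}+e_{i0}$, $\mathbf X=\sum_iJ_i\otimes X_i$, $b=\diag(z,A)$ and
$$G=\sum_{q\ge0}(\mathrm{id}\otimes\varphi)\big(b(\mathbf Xb)^q\big).$$
Only even $q$ contribute. So $G=\diag(g,G')$ is a block diagonal formal series in $z$, with $g=z(1+\psi_Q(z))$. Sorting non-crossing partitions by the block of the first letter gives
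$$G=b+bRG,\qquad R=\sum_i\sum_{p\ge1}\kappa_{2p}(X_i)\,J_i(GJ_i)^{2p-1}.$$
The matrix $R$ is diagonal. With $\rho_i=r_i(gG_{ii})$, its entries satisfy
$$gR_{00}=\sum_i\rho_i,\qquad R_{ii}=g\tilde w_i(\rho_i),\qquad R_{ii}G_{ii}=\rho_i.$$
The $00$ entry of the equation reads $\psi_Q(z)=\sum_i\rho_i$, that is, $C_Q(g)=\sum_i\rho_i$. The lower block reads $G'=(I-A\Sigma)^{-1}A$ with $\Sigma=\diag(R_{11},\dots,R_{nn})$. Hence $\rho_i=[(I-A\Sigma)^{-1}A\Sigma]_{ii}$, which is \eqref{sys}.

For one variable and $A=1$, this says that $g\tilde w_i(\rho)=\rho/(1+\rho)$ when $\rho=C_{X_i^2}(g)$, that is, when $g=\rho\,\mathcal S_{X_i^2}(\rho)$. Thus $\tilde w_i=w_i$. The last two assertions follow from the definition of $\tilde w_i$.
\end{proof}

\subsection{Proof of Theorem \ref{identity}}

\begin{proof}
We solve \eqref{sys} for the four variables $X_1,X_2,S_+,S_-$. Put $\xi=(1-g)/g$, and define $t=t(g)$, analytic near $0$ with $t(0)=\tau$, by
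$$\frac{P(t)}{\ell(t-1)^2}=\frac{g^2}{(1-g)^2}.$$
This is possible because $\tau$ is a simple zero of $P$. We have
\begin{equation}\label{rel}
P\xi^2=\ell(t-1)^2,\qquad H=P(\xi^2-1)=P\,\frac{1-2g}{g^2}.
\end{equation}
We claim that the solution has $\rho_1=\rho_2=\rho(t)$. For this choice the hypothesis gives $w_1=w_2=w$, where $w=T/(1+\rho)=H/D$. Thus $g^2w=(1-2g)P/D$.

Since $X_1X_2+X_2X_1=x_+^2-x_-^2$, in the coordinates $(x_+,S_+)$, $(x_-,S_-)$ the matrix $I-A\Sigma$ consists of the two blocks
$$\begin{pmatrix}1\mp\alpha gw&-\sqrt{1\pm\alpha}\,g\\-\sqrt{1\pm\alpha}\,gw&1-2g\end{pmatrix}.$$
Their determinants are
$$\delta_\pm=1-2g-g^2w(1\pm\alpha\xi)=\frac{1-2g}{D}\big(K(t-1)\mp\alpha P\xi\big).$$
By \eqref{rel}, $K^2(t-1)^2-\alpha^2P^2\xi^2=K(t-1)^2E$. It follows that
$$\frac1{\delta_+}+\frac1{\delta_-}=\frac{2D}{(1-2g)(t-1)E},\qquad\alpha gw\Big(\frac1{\delta_+}-\frac1{\delta_-}\Big)=\frac{2P}{(1-g)E}.$$
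The diagonal entries of $(I-A\Sigma)^{-1}$ at $X_1$ and $X_2$ both equal
$$\frac{1-2g}2\Big(\frac1{\delta_+}+\frac1{\delta_-}\Big)=\frac D{(t-1)E}=1+\rho(t),$$
as required. The remaining two equations merely define the series attached to $S_\pm$, which do not enter $\Sigma$. This proves the claim.

Lemma \ref{system} now gives $C_W+4=\tr(I-A\Sigma)^{-1}=\sum_\pm(2-2g\mp\alpha gw)/\delta_\pm$. Using $(1-g)^2/(1-2g)=\ell(t-1)^2/H$, we obtain
$$(1-g)(C_W+4)=\frac{4\ell(t-1)D-2PH}{HE}.$$
Substituting the definitions of $D$ and $H$, and $E=K-P$, one finds
$$2\ell(t-1)D-PH-E(2H+\lambda P)=P\big(\ell(\tau^2-1)-(\ell-1)K\big)=0.$$
Therefore $(1-g)(C_W+4)=4+2\lambda P/H=4+2\lambda g^2/(1-2g)$, that is,
$$C_W(g)=\frac{2\lambda g}{1-2g}-\frac{(2\lambda-4)g}{1-g}.$$
This gives the cumulants of $W$, and \eqref{exact} follows by additivity.
\end{proof}

\subsection{Proof of Theorem \ref{existence}}

The plan is to invert $e^L$ on the whole upper half-plane $\mathbb C^+$, and to show that $\rho$ composed with the inverse is a Cauchy transform.

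\begin{proof}
\emph{Step 1: boundary values.} Since $H(c)=-2\ell c(1-c)\le0$, the second zero of $H$ satisfies $h'\le c$. Since $D(0)=c^2\ge0$ and $D(\tau)>0$, the concave polynomial $D$ has zeros $t_-\le0$ and $t_+>\tau$. Thus
$$1+\frac1\rho=\frac{(t-t_-)(t-t_+)}{t(t+\tau)(t-\tau)},\qquad T=\frac{\lambda(t-h')(t-h)}{(t+c)(t-c)(t-1)}.$$
Let $\mathcal E=\{t_\pm,0,\pm\tau,h',h,\pm c,1\}$. For real $a$ and $t\in\mathbb C^+$ put $\theta_a=\arg(t-a)\in(0,\pi)$, which increases with $a$. The function $L$ extends holomorphically to $\mathbb C^+$, with imaginary part $v=v_1+v_2/k$, where
$$v_1=\theta_{t_+}-\theta_\tau+(\theta_{t_-}-\theta_0)-\theta_{-\tau},\qquad v_2=\theta_h-\theta_1+(\theta_{h'}-\theta_c)-\theta_{-c}$$
are arguments of $1+1/\rho$ and of $T$. Both parentheses are nonpositive. Hence $v_1,v_2<\pi$ on $\mathbb C^+$. Off $\mathcal E$, the boundary values of the bounded harmonic function $v$ are as follows:
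$$\begin{array}{c|ccccc}t&(-\infty,1)&(1,h)&(h,\tau)&(\tau,t_+)&(t_+,\infty)\\\hline v&\le0&\pi/k&0&\pi&0\end{array}$$

\emph{Step 2: cutting off the interval $(1,h)$.} As $L'(t_*)<0$, we have $v<0$ on an upper half-disc centered at $t_*$. Let $U$ be the component of $\{t\in\mathbb C^+:v(t)<0\}$ containing it. Then $v=0$ on $\partial U\cap\mathbb C^+$. The minimum principle for bounded harmonic functions, which allows finitely many exceptional boundary points, shows that $\partial U$ contains a real point $t_{**}\notin\mathcal E$ with $v(t_{**})<0$.

Necessarily $t_{**}<1$, and $U$ contains an upper half-disc centered at $t_{**}$. Join $t_{**}$ to $t_*$ by a simple polygonal arc $\Gamma$ that lies in $U$ except for its endpoints. Let $\Omega$ be the unbounded component of $\mathbb C^+\setminus\Gamma$. On $\partial\Omega\setminus\mathcal E$ we have $v\le0$, except on $(\tau,t_+)$.

\emph{Step 3: inversion.} Fix $\omega$ with $0<\im\omega<\pi$. At each point of $\mathcal E\cup\{\infty\}$, either $L$ extends analytically or $|\re L|\to\infty$. Remove from $\Omega$ small circular neighbourhoods of its boundary points of the second kind, on which $|\re L|>|\omega|$.

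The image under $L$ of the resulting boundary meets the ray $\omega+i[0,\infty)$ only along the image of $(\tau,t_+)$. On that interval $\im L=\pi$, and $\re L$ goes from $+\infty$ to $-\infty$. The winding number around $\omega$ is therefore one. By the argument principle, for each $\zeta\in\mathbb C^+$ the equation $L(t)=\operatorname{Log}\zeta$ has exactly one solution $t(\zeta)\in\Omega$. This solution is simple, so it depends holomorphically on $\zeta$.

\emph{Step 4: the sign of $\im\rho$.} From \eqref{rhoT},
$$1+\rho+T=\frac{\ell(t-c^2)}{t^2-c^2}=\frac\ell2\Big(\frac{1-c}{t-c}+\frac{1+c}{t+c}\Big),$$
which has negative imaginary part on $\mathbb C^+$. If $t\in\mathbb C^+$ and $\im\rho(t)\ge0$, then $\im T<0$ and $\im(1+1/\rho)\le0$. Since $v_1,v_2<\pi$, this forces $v_1,v_2\le0$, and hence $v(t)\le0$. As $v(t(\zeta))>0$, the function $G(\zeta)=\rho(t(\zeta))$ maps $\mathbb C^+$ into the lower half-plane.

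\emph{Step 5: the measure.} The function $\Phi=e^L$ extends meromorphically to a neighbourhood of $[\tau,t_+]$ and is real on the real axis there. It has a simple pole at $\tau$ and a simple zero at $t_+$, and it is negative in between. Consider its local inverse at $\tau$, at $t_+$, or at a point of $(\tau,t_+)$ where $\Phi'>0$. This inverse sends points $\zeta\in\mathbb C^+$ to points of $\Omega$ at which $v\in(-\pi,2\pi)$, so that $v=\operatorname{Arg}\zeta$. By uniqueness it coincides with $t(\zeta)$.

It follows that $G$ extends analytically, with real values on the real axis, to neighbourhoods of $\infty$, of $0$, and of every negative number other than the finitely many critical values of $\Phi$. Moreover $G(\infty)=\rho(\tau)=0$ and $G(0)=\rho(t_+)=-1$.

The function $G$ is also bounded. Otherwise $t(\zeta_n)$ would tend to a pole of $\rho$ along some sequence. By \eqref{rhoT} this is also a pole of $T$, so $|\zeta_n|=|1+1/\rho|\,|T|^{1/k}\to\infty$. But then $t(\zeta_n)\to\tau$, a contradiction.

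By Nevanlinna's representation and Stieltjes inversion, $G(\zeta)=\int(\zeta-x)^{-1}\mu(dx)$ for a positive measure $\mu$ with bounded density and compact support in $(0,\infty)$. Since $G(0)=-1$, the measure $\nu(dx)=x^{-1}\mu(dx)$ has mass one. It satisfies $\psi_\nu(1/\zeta)=G(\zeta)$, so for $t$ near $\tau$
$$\mathcal S_\nu(\rho(t))=\frac{1+1/\rho(t)}{\Phi(t)}=T(t)^{-1/k}.$$
Finally, $m_2(\nu)/m_1(\nu)^2=1+T'(\tau)/\big(kT(\tau)\rho'(\tau)\big)$, where
$$\rho'(\tau)=-\frac{2\tau^2}{K(\tau-1)},\qquad\frac{T'(\tau)}{T(\tau)}=\frac1{\tau-1}+\frac{2\tau}{\ell(\tau-1)^2}-\frac{2\tau}K,\qquad K=\frac{\ell(\tau^2-1)}{\ell-1}.$$
These expressions give \eqref{kurt}.
\end{proof}

\subsection{Proof of Theorem \ref{ends}}

Let $Q(A_N;Y)\law Z(\lambda)$, with the notation of Remark \ref{quad}. We usually omit $N$. By Theorem \ref{NP} it suffices to prove that $\|A^2-A\|\to0$. By \eqref{necessary}, this holds as soon as $\sum_ia_i^2\to0$.

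\begin{proof}[Proof of (i)]
By Lemma \ref{fourth}, both $\tr A^2$ and $\tr A^3$ tend to $1$. Hence
\[\|A^2-A\|^2\le(\tr A^2)^2-2\tr A^3+\tr A^2\to0.\qedhere\]
\end{proof}

\begin{proof}[Proof of (ii)]
Here $\kappa_4(Y)=-1/2$. Put $b_i=(A^3)_{ii}$. In Lemma \ref{system} we have $\rho_i=a_ig^2+b_ig^3+O(g^4)$ and $C_Q=\sum_{r\ge2}\tr(A\Sigma)^r$. Expanding to order five,
$$\kappa_3(Q)=\tr A^3,\qquad\kappa_4(Q)=\tr A^4-\sum_ia_i^2,\qquad\kappa_5(Q)=\tr A^5-\frac52\sum_ia_ib_i.$$
The diagonal part of $A^2-A$ is $\Delta=\diag(a_i)$, so \eqref{necessary} says that $\|A^2-A-\Delta\|\to0$. Since $A$ has zero diagonal, it follows that $\sum_i(b_i-a_i)^2\to0$ and that $\tr A(A^2-A)^2=\tr A\Delta^2+o(1)=o(1)$. Therefore
$$\kappa_5(Q)-2\kappa_4(Q)+\kappa_3(Q)=-\frac12\sum_ia_i^2+o(1).$$
The left-hand side tends to zero, which concludes the proof.
\end{proof}

\begin{proof}[Proof of (iii)]
\emph{Step 1: a variational formula.} For real $g$, minimize
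$$\tr R-\log\det B=\sum_y(y-1-\log y),\qquad B=I+R-gA,$$
over the real diagonal matrices $R$ for which $B$ is positive definite. Here $y$ runs over the eigenvalues of $B$. The function has positive definite Hessian and compact sublevel sets. It thus has a unique minimizer, analytic in $g$ and characterized by $(B^{-1})_{ii}=1$ for all $i$.

For Rademacher variables $w_i(\rho)=1/(1+\rho)$, and these equations are exactly \eqref{sys} with $R=\diag(\rho_i)$. Hence $C(g)=\tr R$, evaluated at the minimizer, continues $C_Q$ to the real line. The minimum $F(g)$ is nonnegative, and it is convex because the objective is jointly convex in $(R,g)$. Using $(B^{-1})_{ii}=1$, we find
\begin{equation}\label{CF}
C=gF'=g\tr\big(A(B^{-1}-I)\big)=\sum_y\frac{(y-1)^2}y.
\end{equation}
Let $y_0\le1$ be the smallest eigenvalue of $B$. The elementary inequalities $(y-1)^2\le2\max(1,y)(y-1-\log y)$ and $y/2-1\le y-1-\log y$ give
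\begin{equation}\label{bounds}
e^{-1-F}\le y_0,\qquad y_0\,C\le2F,\qquad\|R\|\le\|B-I\|\le2F+2.
\end{equation}

\emph{Step 2: convergence on $[0,1)$.} Suppose that $g_0\in[0,1]$, $C(g_0)\le M$ and $\|A\|\le M$. By \eqref{CF}, the spectrum of $B$ lies in $[(M+2)^{-1},M+2]$, and $\|B^{-1}-I\|^2\le M(M+2)$. The Hessian satisfies $\tr(\Delta B^{-1}\Delta B^{-1})\ge(M+2)^{-2}\|\Delta\|^2$ for real diagonal $\Delta$.

None of these bounds involves the size of $A$. The holomorphic implicit function theorem, in the norm $\|\cdot\|$, therefore extends $R$ to a complex disc around $g_0$ whose radius depends only on $M$. By \eqref{CF}, $C$ is bounded on this disc in terms of $M$.

The Taylor coefficients of $C_N$ at $0$ converge to those of $\lambda g^2/(1-g)$. Applying Vitali's theorem along a finite chain of discs, we get $C_N\to\lambda g^2/(1-g)$ uniformly near each compact subinterval of $[0,1)$. Thus, with $\phi(g)=-g-\log(1-g)$, the following holds for $\eta=\lambda$:
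\begin{equation}\label{star}
\|A_N\|^2\to\eta,\qquad F_N(g)\to\eta\,\phi(g)\quad\text{for all }g\in[0,1).
\end{equation}

\emph{Step 3: a delocalized approximate eigenvector.} Assume only \eqref{star}, with some $\eta>0$. By convexity, $C_N(g)\to\eta g^2/(1-g)$. Let $u$ be a unit eigenvector of $B$ for $y_0$. Since $(B^{-1})_{ii}=1$, we have $\|u\|_\infty^2\le y_0$. By \eqref{bounds},
$$\|gAu-u\|=\|Ru-y_0u\|\le(2F+2)\sqrt{y_0}+y_0,\qquad y_0\le2F/C.$$
Let $N\to\infty$ and then $g\uparrow1$. The limit of $F$ grows logarithmically, while that of $C$ has a pole, so these bounds tend to zero. A diagonal argument gives unit vectors $u=u_N$ with $\|u\|_\infty\to0$ and $\|Au-u\|\to0$.

\emph{Step 4: removing this vector.} Put $V=\diag(u_i^2)$ and $\tilde A=A-uu^{\top}+V$. This matrix has zero diagonal. Since $\|V\|\to0$, we have $\|\tilde Au\|\to0$ and $\|\tilde A\|^2\to\eta-1$. Fix $g\in[0,1)$, and mark with a tilde the objects attached to $\tilde A$.

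By \eqref{bounds}, $Bu=(1-g)u+o(1)$ and $\langle u,B^{-1}u\rangle\to1/(1-g)$. The matrix $B+guu^{\top}=I+(R+gV)-g\tilde A$ is a competitor in the problem for $\tilde A$, so
$$\tilde F\le F+g-\log\big(1+g\langle u,B^{-1}u\rangle\big)=F-\phi(g)+o(1).$$
In particular $\tilde F$ is bounded, and \eqref{bounds} gives $\langle u,\tilde B^{-1}u\rangle\to1$. For large $N$ the matrix $\tilde B-guu^{\top}=I+(\tilde R-gV)-gA$ is therefore positive definite, and
$$F\le\tilde F-g-\log\big(1-g\langle u,\tilde B^{-1}u\rangle\big)=\tilde F+\phi(g)+o(1).$$
Thus $\tilde A_N$ satisfies \eqref{star} with $\eta-1$ in place of $\eta$.

Start from $\eta=\lambda$ and repeat Steps 3 and 4. As $\eta$ cannot become negative, we reach $\eta=0$ after finitely many steps. Up to an error tending to zero in norm, $A_N$ is then the sum of a fixed number of matrices $uu^{\top}$ with $\|u\|=1$ and $\|u\|_\infty\to0$. Since $a_i$ is the squared norm of the $i$-th row of $A_N$, we get $\max_ia_i\to0$. Hence $\sum_ia_i^2\le\|A\|^2\max_ia_i\to0$.
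\end{proof}

The last assertion of Theorem \ref{ends} follows from (ii), (iii) and Theorem \ref{main}.

\appendix
\section{Appendix}

Both statements are specialized to our setting. In the sources the norm of the kernels is fixed, and the versions below follow by rescaling.

\begin{teo}[{\cite[Theorem 1.4 and Lemma 5.1]{NP}}]\label{NP}
Let $f_N$ be admissible kernels of even degree $d$, with $\|f_N\|^2\to\lambda>0$. Then $Q(f_N;S)\law Z(\lambda)$ if and only if $\gamma_r\to0$ for $r=1,\dots,d-1$.
\end{teo}

\begin{teo}[{\cite[Theorem 1.3]{DN}}]\label{DNthm}
Let $A_N$ be admissible kernels of degree two with bounded norms, such that $\max_i(A_N^2)_{ii}\to0$. For all standardized $X,Y$ and all integers $r\ge1$,
$$\varphi\big(Q(A_N;X)^r\big)-\varphi\big(Q(A_N;Y)^r\big)\to0.$$
\end{teo}

\end{document}
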